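\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{rmk}[lem]{Remark}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{prob}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}

\title{Recovery of sparse linear classifiers\\ when the respondent depends on the query}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mixture of $\ell$ linear classifiers, each $k$-sparse, every query vector is labelled by one classifier whose identity is hidden. Existing query algorithms assume that this respondent is uniformly random. We ask what can be learned when the respondent is chosen by an unknown, query-dependent \emph{gate} that only promises each classifier probability $p$.

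For $p\le 1/(2\ell)$ and distinct supports, a support pattern permits recovery if and only if it is \emph{peelable}, that is, if and only if it forces linear independence. Peelable patterns need polynomially many queries, and for the others no finite number suffices. Under the usual separability assumption two stages of queries are enough, while the cost of a single stage has a threshold at $p=1/(\ell+1)$. For fixed $\ell$ and $p$, the worst-case number of non-adaptive queries needed for accuracy $\epsilon$ is $\tilde\Theta(k^2/\epsilon)$ above the threshold and $\tilde\Theta(k^{\lfloor \ell/2\rfloor+1}/\epsilon)$ at and below it.
\end{abstract}

\section{Introduction}

Binary labels collected from a heterogeneous group are often explained by several hyperplanes rather than one. A mixture of linear classifiers \cite{SIM14} models this by letting one of $\ell$ unknown hyperplanes produce each label. Gandikota, Mazumdar and Pal \cite{GMP20} introduced the sparse query version of the problem. The learner designs a vector, and an oracle labels it with a classifier drawn uniformly at random. One of their examples is an account shared by several people who rate movies.

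In that example, who answers depends on the movie. Mixtures of experts \cite{JJNH91} describe such dependence by a \emph{gate}, which maps the input to the mixing weights. In this paper we ask whether the classifiers can be recovered when nothing is known about the gate, except that it gives every classifier probability at least $p$.

\paragraph{Mixtures with a uniform respondent.}
The results of \cite{GMP20} for general $\ell$ assume \emph{separability}: every classifier uses a coordinate that no other uses. They give $\epsilon$-recovery with $\tilde O(\ell^6k^3+\ell^3k/\epsilon)$ queries in two stages, and with $\tilde O(\ell^{\ell+3}k^{\ell+2}/\epsilon)$ queries in one. Separability was later removed for support recovery \cite{GMP21,Pol21}, and Polyanskii \cite{Pol21} also gave approximate recovery under a mild structural assumption. Li and Mazumdar \cite{LM26} recover separable supports with $\tilde O(\ell^4k^2)$ queries in two stages and $\tilde O(\ell^4k)$ queries in several.

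The basic tool in this line of work is counting. With a uniform respondent, the frequency of the label $-1$ shows how many classifiers lie on the negative side of a query.

\paragraph{Mixtures with a gate.}
Non-random selection has been studied for regression \cite{CDIZ23}, where a real-valued response carries information about its source. A binary response carries much less. When $p\le 1/(2\ell)$, a gate can turn every query on which the classifiers disagree into a fair coin. The learner then has only a membership oracle for the region where they all agree. Intersections of halfspaces can be learned from membership queries when labelled random examples are also supplied \cite{Baum91,KP98}. Here no point inside the region is given, and the region can be exponentially thin. To our knowledge, the query model of \cite{GMP20} has not been studied with an unknown gate.

The authors of \cite{GMP20} suspected that dropping separability creates a basic obstacle, because separability keeps each vector out of the span of the others. With a gate, a version of their intuition becomes exact: the support patterns that permit recovery are those that force linear independence. We also find that an exponent of $k$ linear in $\ell$, as in their single-stage bound, is unavoidable once the promised probability drops from $1/\ell$ to $1/(\ell+1)$.

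\paragraph{Technical take-away.}
Following \cite{GMP20}, we silence a classifier by putting a large entry on one of its coordinates. We show that suitable coordinates can be found from unanimous answers alone, and that peeling them in order leads into the region of agreement. In a single stage these coordinates must be guessed, at a cost of order $k$ each. For any direction $g$, one of $g$ and $-g$ has at most $\lfloor\ell/2\rfloor$ negative labels, so this many guesses suffice. For the matching lower bound, a spare probability of $p$ lets the gate cancel any change of one vote unless all the other classifiers agree. Nearly opposite pairs of classifiers make such agreement rare.

\paragraph{Organization.}
Section~\ref{sec:problem} defines the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:prelim} collects tools. Sections~\ref{sec:adaptive} and~\ref{sec:limits} prove the characterization of support patterns. Section~\ref{sec:two} treats two stages. Sections~\ref{sec:one} and~\ref{sec:lower} prove the upper and lower bounds for one stage.

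\section{Problem Statement}\label{sec:problem}

Let $\ell\ge2$, and let $\beta^1,\dots,\beta^\ell\in\R^n$ be unknown unit vectors with supports $S_1,\dots,S_\ell$ of size at most $k$. Every nonzero entry has magnitude at least $\lambda$. A bound of this kind is also used in \cite{GMP20} to size the large entries of the queries. As there, $\sign(x)=+1$ for $x\ge0$ and $\sign(x)=-1$ for $x<0$.

\begin{defn}[Gate]
Let $0<p\le1/\ell$. A \emph{$p$-gate} assigns to each $v\in\R^n$ a probability vector $\pi(v)$ on $[\ell]$ with $\pi_i(v)\ge p$ for all $i$. On the query $v$, the oracle draws a fresh index $i\sim\pi(v)$ and returns only $\sign\ip{v}{\beta^i}$.
\end{defn}

The case $p=1/\ell$ is the model of \cite{GMP20}. The learner knows $\ell,k,\lambda,p$ and must succeed for every $p$-gate, which may depend on the unknown vectors. Our algorithms also tolerate gates that depend on the history. Our lower bounds do not use such gates.

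\begin{prob}[$\epsilon$-recovery]
Given $\epsilon\in(0,1)$, output $k$-sparse unit vectors that, after reordering, satisfy $\|\hat\beta^i-\beta^i\|_2\le\epsilon$ for all $i$.
\end{prob}

\begin{prob}[Support recovery]
Output $S_1,\dots,S_\ell$ in some order.
\end{prob}

A \emph{stage} is a batch of queries chosen before any of them is answered. The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\log(n/\epsilon)$.

\section{Our contributions}\label{sec:results}

Our first results use the following property of the supports.

\begin{defn}[Peelable supports]
In one round of peeling, remove every remaining set $S_i$ that has an element lying in no other remaining set. The supports are \emph{peelable with depth $D$} if $D$ rounds remove all of them.
\end{defn}

One can always take $D\le\ell$. If peeling gets stuck, the remaining indices form a \emph{stopping set}: a nonempty $R\subseteq[\ell]$ such that no coordinate lies in exactly one $S_i$ with $i\in R$. The terms come from erasure decoding \cite{DPTRU02}. It is classical that a pattern is peelable exactly when all vectors with these supports are linearly independent (see \cite{HS93}).

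\paragraph{Which supports permit recovery:}
Peelability is sufficient for every $p$.

\begin{thm}\label{thm:adaptive}
Suppose the supports are peelable with a known depth $D$, and let
\[
M=\ell k\big(D\log(n/\lambda)+\log(1/\epsilon)\big).
\]
An adaptive algorithm achieves support recovery and $\epsilon$-recovery with probability $1-O(1/n)$, using $O(p^{-1}M\log(Mn))$ queries.
\end{thm}

It is also necessary once the gate may halve a classifier's share.

\begin{thm}\label{thm:impossible}
Let $S_1,\dots,S_\ell$ be distinct nonempty sets of size at most $k$ that are not peelable. Let $p\le1/(2\ell)$ and $\lambda\le1/(5\sqrt k)$. There is an $\epsilon>0$ such that no algorithm achieves $\epsilon$-recovery with probability greater than $1/2$ on every instance with these supports. This holds even if the supports are known and any finite number of adaptive queries is allowed.
\end{thm}

The obstruction comes from the gate. Distinct supports give distinct hyperplanes, and under the uniform gate the response probability determines them by its jumps. The next two statements show that Theorem~\ref{thm:adaptive} is optimal up to logarithms for bounded depth, and that good conditioning cannot replace peelability.

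\begin{prop}\label{prop:info}
Let $k\ge2$, $n\ge\ell k$, $p\le1/(2\ell)$ and $\lambda\le1/(2\sqrt k)$, and let $\epsilon$ be below a small absolute constant. Then $\epsilon$-recovery with probability $2/3$ needs $\Omega\big(\frac{\ell k\log(1/\epsilon)}{p\log\ell}\big)$ queries, even for known disjoint supports.
\end{prop}

\begin{prop}\label{prop:cycle}
Let $n\ge\ell\ge3$, $k=2$, $\lambda\le1/\sqrt5$ and $p\le1/(2\ell)$. Then $\frac14$-recovery with probability $2/3$ needs at least $2^{\ell-2}$ queries, even if the matrix with rows $\beta^i$ has rank $\ell$ and condition number at most $3$.
\end{prop}

\paragraph{Two-stage algorithm:}
The remaining results concern depth one, which is the separability assumption of \cite{GMP20}.

\begin{assumption}\label{as:sep}
Every $S_i$ contains a coordinate, called an \emph{anchor}, that lies in no other support.
\end{assumption}

\begin{thm}\label{thm:two}
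Under Assumption~\ref{as:sep}, a two-stage algorithm achieves support recovery and $\epsilon$-recovery with probability $1-O(1/n)$, using $\tilde O\big((\ell^2k^2+\ell k/\epsilon)/p\big)$ queries.
\end{thm}

\begin{rmk}
For the uniform gate, Theorem~\ref{thm:two} gives $\tilde O(\ell^3k^2+\ell^2k/\epsilon)$ queries. Theorem~\ref{thm:adaptive} gives $\tilde O(\ell^2k)$ when $D=1$ and $\lambda\ge n^{-O(1)}$. Both are smaller than the bounds of \cite{GMP20,LM26} quoted above. The support recovery algorithms of those papers, however, do not need to know $\lambda$.
\end{rmk}

\paragraph{Completely non-adaptive algorithms:}
Put
\[
h=\lfloor\ell/2\rfloor,\qquad \kappa=\max\{0,\;p(\ell+1)-1\},
\]
and read $1/\kappa$ as $\infty$ when $\kappa=0$.

\begin{thm}\label{thm:one}
Under Assumption~\ref{as:sep}, for every $\lambda>0$, a single-stage algorithm achieves $\epsilon$-recovery with probability $1-O(1/n)$, using
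\[
\tilde O\left(\min\left\{\frac{(20k)^{h+1}}{p\,\epsilon},\ \frac{\ell k^2}{\kappa^2\epsilon}\right\}\right)\quad\text{queries.}
\]
\end{thm}

\begin{thm}\label{thm:lower}
Let $k\ge35$, $n\ge\ell k$, $\epsilon\le1/320$ and $\lambda\le\epsilon^2/k^3$. Any single-stage algorithm that achieves $\epsilon$-recovery with probability $2/3$ under Assumption~\ref{as:sep} uses
\[
\Omega\left(\min\left\{\frac{(k/7)^{h+1}}{p\,\epsilon},\ \frac{k^2}{\ell\kappa^2\epsilon}\right\}\right)\quad\text{queries.}
\]
\end{thm}

The implied constants are absolute. For fixed $\ell$ the two bounds match at every $p$, including values arbitrarily close to the threshold.

\begin{coro}
Fix $\ell\ge2$. In the range of Theorem~\ref{thm:lower}, the single-stage query complexity is
\[
\tilde\Theta\left(\frac{k^2}{p\,\epsilon}\,\min\big\{k^{\lfloor\ell/2\rfloor-1},\ \kappa^{-2}\big\}\right).
\]
\end{coro}

For example, ten classifiers need $\tilde\Theta(k^2/\epsilon)$ non-adaptive queries at $p=1/10$, and $\tilde\Theta(k^6/\epsilon)$ at $p=1/11$.

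\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $e_j$ is a standard basis vector. Let $U=\bigcup_iS_i$, so that $|U|\le\ell k$. Define
\[
\cI(j)=\{i: j\in S_i\},\qquad N(v)=\{i:\ip{v}{\beta^i}<0\},\qquad K=\{v:N(v)=\emptyset\}.
\]
The set $N(v)$ depends only on the restriction of $v$ to $U$. Peelable supports satisfy $\ell\le n$. Besides standard inequalities of probability and information theory, we use two published results.

\begin{lem}[{\cite[Theorem 2]{JLBB13}}]\label{lem:jlbb}
For some $m_0=O((k/\epsilon)\log(n/\epsilon))$, let $g^1,\dots,g^{m_0}$ be independent uniform unit vectors in $\R^n$. With probability at least $1-1/n$, any two $k$-sparse unit vectors that assign the same labels to all the $g^j$ are within distance $\epsilon$.
\end{lem}

\begin{lem}[\cite{Ball86}]\label{lem:ball}
If $x$ is uniform on a cube of side one and $v\ne0$, then $\ip{x}{v}$ has density at most $\sqrt2/\|v\|$.
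\end{lem}

\subsection{Tests and counts}

A \emph{test} of $v$ reports whether $v\in K$. A \emph{count} of $v$ reports $|N(v)|$. For the uniform gate, both are obtained by repetition in \cite{GMP20,LM26}.

\begin{lem}\label{lem:sim}
With failure probability at most $1/n$ and no additional stages, $M$ tests can be simulated by $O(Mp^{-1}\log(Mn))$ queries. If $\kappa>0$, then $M$ counts can likewise be simulated by $O(M\kappa^{-2}\log(Mn))$ queries.
\end{lem}

\begin{proof}
Repeat the query $T$ times. If $v\in K$, all responses are $+1$. Otherwise this happens with probability at most $e^{-pT}$.

Now let $\kappa>0$, so that $1-p\ell=p-\kappa$. If $|N(v)|=a$, then each response is $-1$ with conditional probability in $[pa,\,p(a+1)-\kappa]$. These intervals are separated by gaps of length $\kappa$. By the Azuma--Hoeffding inequality, the observed frequency is within $\kappa/3$ of the correct interval except with probability $2e^{-\Omega(\kappa^2T)}$. A union bound gives both claims.
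\end{proof}

\subsection{Random patterns}

We use a signed form of the random cover-free families in \cite{GMP20}. Let $\cA$ be a finite set of nonzero reals. An \emph{$r$-pattern} prescribes values from $\cA$ at no more than $r$ coordinates, and prescribes zero at no more than $\ell k$ others.

\begin{lem}\label{lem:pattern}
Fix a collection of $P$ $r$-patterns, unknown to the learner. The learner can draw a list of $O(Z\log(Pn))$ vectors that, with probability at least $1-1/n$, contains a match for every pattern. Here $Z$ may be either $(2|\cA|\ell k)^r$ or $2^\ell(2|\cA|k)^r$.
\end{lem}

\begin{proof}
Let each entry independently be zero with probability $1-q$ and uniform on $\cA$ otherwise. A vector matches a given pattern with probability at least $(q/|\cA|)^r(1-q)^{\ell k}$. The last factor is at least $1/2$ for $q=1/(2\ell k)$, and at least $2^{-\ell}$ for $q=1/(2k)$. Take a union bound.
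\end{proof}

\section{Adaptive Recovery (Proof of Theorem~\ref{thm:adaptive})}\label{sec:adaptive}

The algorithm first finds an interior point of the cone $K$. It then reads off the facets by finite differences, a standard use of a membership oracle (see, for example, \cite{LSV18}). Peelability enters through two lemmas, whose proofs are deferred to Section~\ref{sec:helpers}.

\begin{lem}\label{lem:interior}
With $O(\ell k(D+\log n))$ tests one can almost surely find $w$ such that $1\le\ip{w}{\beta^i}\le(2k/\lambda)^D$ for all $i$.
\end{lem}

\begin{lem}\label{lem:cond}
Every $a\in\R^\ell$ satisfies $\|\sum_ia_i\beta^i\|\ge(\lambda/(2\ell))^D\|a\|_1$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Find $w$ by Lemma~\ref{lem:interior}. Set $c^i=\beta^i/\ip{w}{\beta^i}$ and $f(x)=\max_i\ip{c^i}{x}$. Then
\[
\tau w-x\in K\iff f(x)\le\tau,
\]
so tests evaluate $f$ by bisection. Put
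\[
\rho=\Big(\frac{\lambda^2}{4\ell k}\Big)^D,\qquad \gamma=\frac{\rho}{n^4},\qquad \zeta=\frac{\epsilon\gamma}{4n^2},\qquad \xi=\frac{\zeta}{n}.
\]
By the two lemmas, $\|c^i\|\le1$, the nonzero entries of $c^i$ have magnitude at least $\rho$, and $\|\sum_ia_ic^i\|\ge\rho\|a\|_1$ for all $a$.

Suppose that we hold estimates with $\|\hat c^i-c^i\|\le\zeta$ for all $i$ in a proper subset $F$ of $[\ell]$, initially empty. We add one more index in three steps.

\emph{Step 1: reach a new facet.} Let $x$ be a standard Gaussian vector in the orthogonal complement of $V=\mathrm{span}\{\hat c^j:j\in F\}$. For $i\notin F$ and any coefficients $a$,
\[
\Big\|c^i-\sum_{j\in F}a_j\hat c^j\Big\|\ge\rho(1+\|a\|_1)-\zeta\|a\|_1\ge\rho .
\]
So $c^i$ is at distance at least $\rho$ from $V$. The same holds for $c^i-c^{i'}$ with distinct $i,i'\notin F$. The inner product of $x$ with any one of these at most $n^2$ vectors has magnitude below $\gamma$ with probability at most $\gamma/\rho$. Hence, with probability $1-O(n^{-2})$, all of them have magnitude at least $\gamma$, and also $\|x\|\le n^2$. In that case $|\ip{c^j}{x}|\le\zeta n^2\le\gamma/4$ for $j\in F$.

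Test whether $f(x)\le\gamma/2$, and if so replace $x$ by $-x$. The maximum defining $f(x)$ is now attained at some $t\notin F$, and it exceeds every other term by at least $3\gamma/4$. Therefore
\begin{equation}\label{eq:local}
f(x+\gamma u/4)=f(x)+\gamma\ip{c^t}{u}/4\qquad\text{whenever }\|u\|\le1 .
\end{equation}

\emph{Step 2: find its support.} Compute $\hat f$ within $\xi\gamma/8$ of $f(x)$. One test decides whether $f(x+\gamma u/4)\le\hat f+\xi\gamma/8$. By \eqref{eq:local}, this inequality holds if $\ip{c^t}{u}\le0$ and fails if $\ip{c^t}{u}>\xi$.

Given $J\subseteq[n]$, let $u$ vanish outside $J$ and have independent uniform entries from $[-1/n,1/n]$ on $J$. Apply the test to $u$ and $-u$. If $J\cap S_t=\emptyset$, both pass. Otherwise one fails unless $|\ip{c^t}{u}|\le\xi$, which has probability at most $\xi n/\rho\le n^{-6}$. Starting from $[n]$ and halving every set that meets $S_t$, we find $S_t$ after examining $O(\min\{k\log n,n\})$ sets.

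\emph{Step 3: find its entries.} For each $j\in S_t$, compute $f(x+\gamma e_j/4)$ within $\xi\gamma/8$. By \eqref{eq:local} this gives $c^t_j$ within $\xi$. Hence $\|\hat c^t-c^t\|\le\zeta$.

Each index needs at most $k+1$ bisections. Each bisection takes $O(\log(n/(\xi\gamma)))=O(D\log(n/\lambda)+\log(1/\epsilon))$ tests. The $\ell$ iterations thus use $O(M)$ tests and fail with total probability $O(1/n)$. We stop the algorithm if it exceeds this budget. Finally,
\[
\Big\|\frac{\hat c^i}{\|\hat c^i\|}-\beta^i\Big\|\le\frac{2\zeta}{\|c^i\|}\le\frac{2\zeta}{\rho}\le\epsilon ,
\]
and Lemma~\ref{lem:sim} converts the tests into queries.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:interior} and Lemma~\ref{lem:cond}}\label{sec:helpers}

\begin{algorithm}[h!]
\caption{\textsc{Interior Point}}\label{alg:interior}
\begin{algorithmic}[1]
\STATE Find $U$ by halving. Set $w=0$ and $L=1+k/\lambda$.
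\FOR{$d=1,\dots,D$}
\STATE Test $w+se_j$ for all $j\in U$ and $s\in\{\pm1\}$.
\STATE Let $z$ be the sum of the vectors $se_j$ with $w+se_j\in K$.
\STATE Replace $w$ by $Lw+z/\lambda$.
\ENDFOR
\STATE Return $w$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:interior}]
We analyse Algorithm~\ref{alg:interior}. If $g$ is a Gaussian vector supported on $J$, then almost surely both $g$ and $-g$ lie in $K$ exactly when $J\cap U=\emptyset$. So halving finds $U$ with $O(\ell k\log n)$ tests. The loop uses at most $2D\ell k$ tests.

We claim that each $\ip{w}{\beta^i}$ is always either zero, in which case we call $i$ \emph{live}, or at least one. Suppose that this holds before an iteration. Since $|\beta^i_j|\le1$, we have $w+se_j\in K$ if and only if $s\beta^i_j\ge0$ for all live $i$. For live $i$, the product $\ip{z}{\beta^i}$ is thus a sum of nonnegative terms, each zero or at least $\lambda$. For any $i$ we have $|\ip{z}{\beta^i}|\le k$, so an index that was not live has new product at least $L-k/\lambda=1$. This proves the claim. The same estimate shows that all products are at most $L^d-1$ after iteration $d$.

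Next, no index removed in the first $d$ rounds of peeling is live after iteration $d$. Assume this for $d-1$, and let $i$ be a live index removed in round $d$. Some $j\in S_i$ lies in the support of no other live index. Then $\sign(\beta^i_j)e_j$ is included in $z$, and $i$ ceases to be live. After $D$ iterations no index is live, and $L\le2k/\lambda$ gives the upper bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
Let $y=\sum_ia_i\beta^i$. Let $A_d$ be $\|y\|$ plus the sum of $|a_i|$ over the indices removed in the first $d$ rounds. If $i$ is removed in round $d$, the coordinate responsible for its removal is shared only with indices removed earlier. That coordinate of $y$ gives $\lambda|a_i|\le A_{d-1}$. Hence $A_d\le(1+\ell/\lambda)A_{d-1}$, and $\|a\|_1\le A_D\le(2\ell/\lambda)^D\|y\|$.
\end{proof}

\section{Limits of Adaptive Recovery (Proof of Theorem~\ref{thm:impossible})}\label{sec:limits}

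Define the \emph{balanced gate} as follows. If both labels occur among the classifiers, it gives each label total weight $1/2$, shared equally among the classifiers with that label. Otherwise it is uniform. This is a $p$-gate for every $p\le1/(2\ell)$.

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Let $R$ be a stopping set and $U_R=\bigcup_{i\in R}S_i$. We describe instances by matrices whose rows are to be normalized. The rows outside $R$ are always the indicator vectors of their supports.

Every column in $U_R$ has at least two support positions in the rows of $R$. Fill them with numbers from $\{1,-1,2\}$ that sum to zero, and call the resulting matrix $B^0$. Since the supports are distinct, some $t\in R$ has $|S_t|\ge2$. Choose $j_0\in S_t$, and obtain $B^1$ by doubling column $j_0$ in the rows of $R$. After normalization, $\sum_i(\beta^i_{j_0})^2$ is strictly larger for $B^1$ than for $B^0$. So the two multisets of vectors differ. Choose $\epsilon>0$ such that every matching between them moves some vector by at least $4\epsilon$.

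Pick $b\in\{0,1\}$ uniformly. Perturb $B^b$ uniformly in a small ball of the linear space of changes that affect only the rows in $R$, respect the supports, and keep the sum of those rows zero. Take the ball so small that each normalized row moves by less than $\epsilon$, and each support entry of the matrix has magnitude in $[0.9,4.5]$. The normalized entries are then at least $1/(5\sqrt k)$ in magnitude.

Fix a query $v$ that does not vanish on $U_R$. Any single support entry of a row in $R$ can be varied, with compensation in another row. So almost surely some row in $R$ has nonzero product with $v$. These products sum to zero, so both labels occur and the balanced gate returns a fair coin. If $v$ vanishes on $U_R$, the law of the response depends only on the fixed rows.

Run the algorithm against an ideal oracle that follows these two rules. Its countably many queries are independent of the instance. Almost surely, therefore, the true and ideal response laws agree at all of them, and the two runs can be coupled to coincide. Thus the output is independent of $b$. No output is correct both for a perturbation of $B^0$ and for a perturbation of $B^1$. The average success probability is at most $1/2$.
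\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
Normalize the vectors $\frac32\mathbf 1+(y,-y,0)\in\R^k$, where $y\in[-\frac12,\frac12]^{\lfloor k/2\rfloor}$ and the last zero is present only for odd $k$. On this set normalization shrinks distances by a factor $O(\sqrt k)$. A volume argument thus gives $e^{\Omega(k\log(1/\epsilon))}$ admissible vectors at mutual distances greater than $2\epsilon$. Draw $\beta^1,\dots,\beta^{\ell-1}$ independently and uniformly from copies of this packing on disjoint supports, and fix $\beta^\ell$ on another. Let the gate give weight $p$ to each $t<\ell$.

By averaging, we may assume that the algorithm is deterministic. Write $Y_1,\dots,Y_m$ for the responses and $\beta^{-t}$ for the vectors other than $\beta^t$. Since the supports are disjoint, a correct output identifies $\beta^t$. Fano's inequality gives $I(\beta^t;Y_1,\dots,Y_m\mid\beta^{-t})=\Omega(k\log(1/\epsilon))$ for each $t<\ell$.

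For a given query, let $a$ be the number of classifiers that disagree with $\beta^\ell$, and let $a_t$ be this number with $\beta^t$ left out. The response disagrees with $\beta^\ell$ with probability $pa\le1/2$. The number $q_t=p\max\{a_t,1/\ell\}$ is determined by the query and $\beta^{-t}$. So, in the chain rule, this query contributes at most $\E\,\mathrm{KL}(pa\,\|\,q_t)$ to the $t$-th information, where $\mathrm{KL}$ is the divergence between Bernoulli laws. The sum $\sum_{t<\ell}\mathrm{KL}(pa\,\|\,q_t)$ is at most $2p$ if $a=0$, at most $p\log\ell$ if $a=1$, and at most $a\cdot2p/(a-1)\le4p$ if $a\ge2$. Hence $mp(4+\log\ell)=\Omega(\ell k\log(1/\epsilon))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cycle}]
Choose $s\in\{\pm1\}^\ell$ uniformly, and put $\beta^i=(2s_ie_i-s_{i+1}e_{i+1})/\sqrt5$ with indices modulo $\ell$. The singular values lie in $[1/\sqrt5,3/\sqrt5]$.

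If all labels of $v$ agree, then $v$ or $-v$ lies in $K$. For $v\in K$, the numbers $x_i=s_iv_i$ satisfy $2x_i\ge x_{i+1}$. Positivity propagates backwards around the cycle and negativity propagates forwards. So the $x_i$ are all positive, all negative, or all zero. The balanced gate therefore returns a fair coin unless $v$ vanishes on $[\ell]$ or has sign pattern $\pm s$ there.

Couple the run with an ideal oracle that returns $+1$ when $v$ vanishes on $[\ell]$ and a fair coin otherwise. With $m$ queries, the runs differ with probability at most $2m\,2^{-\ell}$. Distinct vectors of the above form are more than $1/2$ apart, so an output is correct for at most one $s$. The success probability is at most $(2m+1)2^{-\ell}$, which forces $m\ge2^{\ell-2}$.
\end{proof}

\section{Two-stage Recovery (Proof of Theorem~\ref{thm:two})}\label{sec:two}

The first stage finds anchors without counting. Put $\Lambda=2/\lambda$.

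\begin{lem}\label{lem:anchors}
Under Assumption~\ref{as:sep}, with probability at least $1-1/n$, a non-adaptive set of $O(\ell^2k^2\log n)$ tests determines $U$, one anchor $r_i$ of each classifier, and the signs $s_i=\sign(\beta^i_{r_i})$.
\end{lem}

From now on we index the classifiers by these anchors. For $H\subseteq[\ell]$ let $w_H=\sum_{i\in H}s_ie_{r_i}$. Adding $\Lambda w_H$ to a query raises its product with $\beta^i$ by at least $2$ if $i\in H$, and leaves the other products unchanged. Hence
\begin{equation}\label{eq:silence}
N(g+\Lambda a)=N(g)\setminus H\qquad\text{if }\|g\|\le1\text{ and }a\text{ agrees with }w_H\text{ on }U.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The first stage is Lemma~\ref{lem:anchors}. By \eqref{eq:silence}, testing $g+\Lambda w_{[\ell]\setminus\{t\}}$ reveals $\sign\ip{g}{\beta^t}$. In the second stage, do this for every $t$, with $g$ ranging over the vectors $\pm e_j$ for $j\in U$ and the $m_0$ vectors of Lemma~\ref{lem:jlbb}. The former determine $S_t$. Any unit vector supported on $S_t$ and consistent with the latter is within $\epsilon$ of $\beta^t$, and linear programming finds one. In total there are $O(\ell^2k^2\log n+\ell m_0)$ tests. Apply Lemma~\ref{lem:sim}.
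\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchors}]
Apply Lemma~\ref{lem:pattern} with $\cA=\{\pm1,\pm\Lambda\}$, $r=2$ and the first value of $Z$. The $O(n^2)$ patterns are $\pm e_j$ on $U\cup\{j\}$ for $j\in[n]$, and $\pm\Lambda e_j\pm e_{j'}$ on $U$ for distinct $j,j'\in U$. For each vector $a$ in the list, test $a$, $a'$ and $-a'$, where $a'$ is obtained by multiplying the entries of $a$ by independent Gaussians.

Almost surely, $a'$ and $-a'$ both lie in $K$ exactly when $a$ vanishes on $U$. Every $j\notin U$ is in the support of such a vector $a$, so we learn $U$. We can then see which vectors match which patterns, and so we know the outcome of testing each pattern.

Call $j\in U$ \emph{one-signed} if $se_j\in K$ for some sign $s$. For such $j$ and $s$, and any other $j'\in U$,
\[
\Lambda se_j+e_{j'}\in K\ \text{ and }\ \Lambda se_j-e_{j'}\in K\iff\cI(j')\subseteq\cI(j).
\]
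Indeed, the classifiers in $\cI(j)$ are positive on both vectors, and any other classifier $i$ has products $\pm\beta^i_{j'}$. So we know all inclusions among the sets $\cI(j)$ of one-signed coordinates. Anchors are one-signed, so every singleton occurs among these sets. The minimal sets are therefore exactly the $\ell$ singletons. Choose one coordinate for each, together with its sign.
\end{proof}

\section{Single-stage Recovery (Proof of Theorem~\ref{thm:one})}\label{sec:one}

In a single stage the anchors become known only during decoding. We therefore ask about enough random vectors to include those that \eqref{eq:silence} will require.

\begin{algorithm}[h!]
\caption{\textsc{$\epsilon$-Recovery, Single Stage, Any Gate}}\label{alg:one}
\begin{algorithmic}[1]
\STATE Draw $g^1,\dots,g^{m_0}$ as in Lemma~\ref{lem:jlbb}.
\STATE Draw a list as in Lemma~\ref{lem:pattern}, with $\cA=\{\pm1\}$, $r=h$, $P=2^\ell$ and $Z=2^\ell(4k)^h$.
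\STATE In one stage, make the tests of Lemma~\ref{lem:anchors}, and test $\pm g^j+\Lambda a$ for all $j$ and all $a$ in the list.
\STATE Decode $U$ and the anchors, and then the sets $N(g^j)$.
\STATE For each $t$, return a $k$-sparse unit vector that is negative on exactly those $g^j$ with $t\in N(g^j)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
For the first bound we use Algorithm~\ref{alg:one}. With probability at least $1-1/n$, the list contains a vector agreeing with $w_H$ on $U$ for every $H$ with $|H|\le h$. Once $U$ and the anchors are decoded, these vectors can be identified.

Let $g$ be one of the $g^j$. By \eqref{eq:silence}, we know for all $|H|\le h$ whether $N(g)\subseteq H$ and whether $N(-g)\subseteq H$. Almost surely $N(g)$ and $N(-g)$ partition $[\ell]$, so one of them has at most $h$ elements. That set is the smallest $H$ passing its test, and the other set is its complement. Thus we learn the label that every classifier gives to every $g^j$, and Lemma~\ref{lem:jlbb} shows that the output is correct.

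There are $O(2^\ell(4k)^h(\ell+\log n)m_0+\ell^2k^2\log n)$ tests. Lemma~\ref{lem:sim} multiplies this by $O(p^{-1}\ell\log(n/\epsilon))$. Since $2^\ell4^h\le2\cdot16^h$ and $\ell^3\,16^h=O(20^h)$, the first bound follows.

For the second bound let $\kappa>0$. By Lemma~\ref{lem:pattern} with $r=1$, a list of $O(\ell k\log n)$ vectors contains a match on $U$ for every $w_{\{t\}}$. Along with the tests of Lemma~\ref{lem:anchors}, count $g^j$ and $g^j+\Lambda a$ for all $j$ and all $a$ in this list. If $a$ matches $w_{\{t\}}$, then by \eqref{eq:silence} the two counts differ exactly when $t\in N(g^j)$. We finish as before. The number of queries is $\tilde O(\ell k^2/(\kappa^2\epsilon)+\ell^2k^2/p)$. The first term dominates, because $\kappa\le1/\ell$ and $1/p<\ell+1$.
\end{proof}

\section{Single-stage Lower Bound (Proof of Theorem~\ref{thm:lower})}\label{sec:lower}

We hide a random sign vector in one of $h$ nearly opposite pairs of classifiers. Put
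\[
d=\lfloor(k-1)/2\rfloor\ge17,\qquad \theta=160\epsilon\le1/2,\qquad \eta=(\theta/d)^2 .
\]

\paragraph{The instance.}
Fix disjoint sets $J_0,J_1,\dots,J_h\subseteq[n]$ with $|J_0|=d$ and $|J_a|=d+2$ for $a\ge1$. Independently for each $a\in[h]$, choose a uniform ordered pair of distinct elements $r_a,r_a'\in J_a$. Let $x^a$ have independent uniform entries from $[1,2]$ on $(J_0\cup J_a)\setminus\{r_a,r_a'\}$, and zeros elsewhere. Write $W$ for all of these random choices.

Let $z$ be an independent uniform sign vector supported on $J_0$. Put $u^1=x^1+\theta z$ and $u^a=x^a$ for $a\ge2$. The classifiers are the normalizations of
\[
b^{2a-1}=u^a+\eta e_{r_a},\qquad b^{2a}=-u^a+\eta e_{r_a'}\qquad(a\in[h]).
\]
If $\ell$ is odd, $\beta^\ell$ is the basis vector of a fixed unused coordinate. The vectors are $k$-sparse and satisfy Assumption~\ref{as:sep}. Since $\|b^i\|\le4\sqrt d$, their nonzero entries have magnitude at least $\eta/(4\sqrt d)\ge\epsilon^2/k^3$.

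\paragraph{The gate.}
For a query $v$, let $\sigma=\sign(v_{r_1}+v_{r_1'})=\sign\ip{v}{b^1+b^2}$. At least one member of the first pair has label $\sigma$. Let $X\in\{0,1\}$ be the number of its members with label $-\sigma$, so that $X=0$ exactly when the pair agrees. Let $\nu$ be the number of other classifiers with label $-\sigma$. Neither $\sigma$ nor $\nu$ depends on $z$.

The gate first gives weight $p$ to every classifier. If $X=0$ and $\nu\ge1$, it gives a further $\min\{p,1-p\ell\}=p-\kappa$ to a classifier with label $-\sigma$. All remaining weight goes to a classifier with label $\sigma$. The response $Y$ then satisfies
\begin{equation}\label{eq:channel}
\Pr(Y=-\sigma\mid W,z)=
\begin{cases}
pX&\text{if }\nu=0,\\
p(\nu+1)-\kappa+\kappa X&\text{if }\nu\ge1.
\end{cases}
\end{equation}

The theorem follows from two lemmas.

\begin{lem}\label{lem:decode}
From $W$ and any correct output for $\epsilon$-recovery, one can compute a sign vector on $J_0$ that differs from $z$ in at most $d/4$ places.
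\end{lem}

\begin{lem}\label{lem:leak}
For every fixed query $v$,
\[
I(z;Y\mid W)\le\frac{61\,\theta}{d}\Big(p\,(3/d)^{h-1}+2(\ell+1)\kappa^2\Big).
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By averaging over the algorithm's randomness, we may assume that its $m$ queries are fixed and that it succeeds with probability at least $2/3$ on the random instance. A fixed sign vector is within Hamming distance $d/4$ of $z$ with probability at most $e^{-d/8}$. Lemma~\ref{lem:decode} and Fano's inequality give
\[
I(z;Y_1,\dots,Y_m\mid W)\ge\frac23\cdot\frac d8-\log2\ge\frac d{24}.
\]
The responses are independent given $W$ and $z$, so the left side is at most $\sum_jI(z;Y_j\mid W)$. By Lemma~\ref{lem:leak},
\[
m\ge\frac{d^2}{24\cdot61\,\theta\,\big(p(3/d)^{h-1}+2(\ell+1)\kappa^2\big)} .
\]
Since $d/3\ge k/7$, this is the claimed bound.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:decode} and Lemma~\ref{lem:leak}}

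\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Let $e$ be the normalized indicator vector of $J_1\setminus\{r_1,r_1'\}$. The number $\alpha=\ip{b^1}{e}$ lies in $[\sqrt d,2\sqrt d]$ and is determined by $W$. We have $\ip{\beta^1}{e}\ge1/4$, and $\ip{\beta^i}{e}\le0$ for $i\ne1$. So the estimate $\hat\beta$ of $\beta^1$ is the only output vector with $\ip{\hat\beta}{e}>1/8$.

Set $\hat b=\alpha\hat\beta/\ip{\hat\beta}{e}$. Since $b^1=\alpha\beta^1/\ip{\beta^1}{e}$,
\[
\|\hat b-b^1\|\le\alpha(8\epsilon+32\epsilon)\le\theta\sqrt d/2 .
\]
Estimate $z_j$ by $\sign(\hat b_j-x^1_j)$. Every mistake contributes at least $\theta^2$ to $\|\hat b-b^1\|^2$, so there are at most $d/4$ mistakes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leak}]
Let $v^0$ be the restriction of $v$ to $J_0$. If $v^0=0$, the law of $Y$ does not depend on $z$, so assume $v^0\ne0$. For a given value of $W$, write $H_W$ for the entropy of $X$, and $I_W$ for the information between $z$ and $Y$. Then $I(z;Y\mid W)=\E I_W$.

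\emph{Step 1: a pair rarely agrees.} Let $\mu_a=\max\{|v_{r_a}|,|v_{r_a'}|\}$. If the members of pair $a$ have the same label, then $\ip{v}{u^a}$ lies between $-\eta v_{r_a}$ and $\eta v_{r_a'}$. In particular $|\ip{v}{u^a}|\le\eta\mu_a$.

Fix $j_a\in J_a$ maximizing $|v_j|$ over $J_a$. Call the pair \emph{hit} if $j_a\in\{r_a,r_a'\}$, which has probability $2/(d+2)$. Now condition on a choice of $r_a,r_a'$ for which it is not hit. If $\mu_a>0$, the uniform entry $x^a_{j_a}$ ensures that $\ip{v}{u^a}$ has density at most $1/|v_{j_a}|\le1/\mu_a$. If $\mu_a=0$, agreement requires $\ip{v}{u^a}=0$, which has probability zero because $v^0\neq0$. Therefore
\begin{equation}\label{eq:agree}
\Pr(\text{pair }a\text{ agrees}\mid\text{not hit})\le2\eta,\qquad
\Pr(\text{pair }a\text{ agrees})\le\frac2{d+2}+2\eta\le\frac3d .
\end{equation}
Let $G$ be the event that each of the pairs $2,\dots,h$ agrees. By independence, $\Pr(G)\le(3/d)^{h-1}$. Also $G$ is independent of $H_W$, which depends only on the first pair. If $\nu=0$, then $G$ holds.

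\emph{Step 2: $X$ has little entropy.} The entropy of a bit is at most $2\sqrt q$, where $q$ is the probability of either value. By \eqref{eq:agree} and Jensen's inequality,
\[
\E[H_W\mid\text{pair 1 is not hit}]\le2\sqrt{2\eta}\le3\theta/d .
\]
Next condition on a choice of $r_1,r_1'$ for which the pair is hit. Let $\Delta$ be the distance from $\ip{v}{x^1}$ to the set $\{-\eta v_{r_1},\eta v_{r_1'}\}$. The bit $X$ has the same value for all $z$ with $\theta|\ip{v}{z}|<\Delta$. Hoeffding's inequality thus gives
\[
H_W\le2\sqrt2\,\exp\Big(-\frac{\Delta^2}{4\theta^2\|v^0\|^2}\Big).
\]
By Lemma~\ref{lem:ball}, $\ip{v}{x^1}$ has density at most $\sqrt2/\|v^0\|$. Integrating around the two points yields
\[
\E[H_W\mid\text{pair 1 is hit}]\le2\cdot2\sqrt2\cdot2\sqrt\pi\,\theta\|v^0\|\cdot\frac{\sqrt2}{\|v^0\|}\le29\,\theta .
\]
Together the two cases give $\E H_W\le3\theta/d+(2/d)\,29\theta=61\theta/d$.

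\emph{Step 3: the gate hides $X$.} Fix $W$. By \eqref{eq:channel}, $Y$ depends on $z$ only through $X$.

If $\nu=0$, then $Y$ can be generated by a device that looks at $X$ with probability $p$ and otherwise outputs $\sigma$. Hence $I_W\le pH_W$.

If $\nu\ge1$ and $\kappa=0$, then $I_W=0$. If $\nu\ge1$ and $\kappa>0$, then both labels occur among the classifiers, so each response has probability at least $p$. Bounding relative entropy by the $\chi^2$-divergence gives
\[
I_W\le\frac{\kappa^2\,\mathrm{Var}(X\mid W)}{p(1-p)}\le2(\ell+1)\kappa^2H_W .
\]
Here we used $1/(\ell+1)<p\le1/2$, and the fact that the variance of a bit is at most its entropy.

In all cases $I_W\le\big(p\,\mathbf 1_G+2(\ell+1)\kappa^2\big)H_W$. Taking expectations and using Steps 1 and 2 proves the lemma.
\end{proof}

\section{Conclusion and Open Questions}

Sparse classifiers can be recovered from anonymous responses even when an unknown gate chooses the respondent. Peelable supports suffice, and for distinct supports and $p\le1/(2\ell)$ they are necessary. For separable supports, a single stage costs polynomially many queries as long as $1/\kappa$ is polynomial. Once $p\le1/(\ell+1)$, its exponent of $k$ is $\lfloor\ell/2\rfloor+1$ in the worst case, and a second stage restores a polynomial bound.

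Several questions remain. We do not know which non-peelable patterns permit recovery when $1/(2\ell)<p\le1/(\ell+1)$, or whether the factor $D$ in Theorem~\ref{thm:adaptive} is needed. Theorem~\ref{thm:lower} uses polynomially small anchors, and the single-stage exponent may be smaller when all nonzero entries are comparable. Finally, our tests rely on exact labels and on the convention $\sign(0)=+1$. It would be interesting to know how much noise can be tolerated together with a gate.

\begin{thebibliography}{99}

\bibitem{Ball86} K.~Ball. Cube slicing in $\R^n$. \emph{Proceedings of the American Mathematical Society}, 97, 1986.

\bibitem{Baum91} E.~B. Baum. Neural net algorithms that learn in polynomial time from examples and queries. \emph{IEEE Transactions on Neural Networks}, 2, 1991.

\bibitem{CDIZ23} Y.~Cherapanamjeri, C.~Daskalakis, A.~Ilyas, and M.~Zampetakis. What makes a good fisherman? Linear regression under self-selection bias. In \emph{STOC}, 2023.

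\bibitem{DPTRU02} C.~Di, D.~Proietti, I.~E. Telatar, T.~J. Richardson, and R.~L. Urbanke. Finite-length analysis of low-density parity-check codes on the binary erasure channel. \emph{IEEE Transactions on Information Theory}, 48, 2002.

\bibitem{GMP20} V.~Gandikota, A.~Mazumdar, and S.~Pal. Recovery of sparse linear classifiers from mixture of responses. In \emph{NeurIPS}, 2020. arXiv:2010.12087.

\bibitem{GMP21} V.~Gandikota, A.~Mazumdar, and S.~Pal. Support recovery of sparse signals from a mixture of linear measurements. In \emph{NeurIPS}, 2021. arXiv:2106.05951.

\bibitem{HS93} D.~Hershkowitz and H.~Schneider. Ranks of zero patterns and sign patterns. \emph{Linear and Multilinear Algebra}, 34, 1993.

\bibitem{JJNH91} R.~A. Jacobs, M.~I. Jordan, S.~J. Nowlan, and G.~E. Hinton. Adaptive mixtures of local experts. \emph{Neural Computation}, 3, 1991.

\bibitem{JLBB13} L.~Jacques, J.~N. Laska, P.~T. Boufounos, and R.~G. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. \emph{IEEE Transactions on Information Theory}, 59, 2013.

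\bibitem{KP98} S.~Kwek and L.~Pitt. PAC learning intersections of halfspaces with membership queries. \emph{Algorithmica}, 22, 1998.

\bibitem{LSV18} Y.~T. Lee, A.~Sidford, and S.~S. Vempala. Efficient convex optimization with membership oracles. In \emph{COLT}, 2018.

\bibitem{LM26} X.~Li and A.~Mazumdar. Efficient support recovery of mixtures of sparse linear classifiers with fewer measurements. arXiv:2609.32176, 2026.

\bibitem{Pol21} N.~Polyanskii. On learning sparse vectors from mixture of responses. In \emph{NeurIPS}, 2021.

\bibitem{SIM14} Y.~Sun, S.~Ioannidis, and A.~Montanari. Learning mixtures of linear classifiers. In \emph{ICML}, 2014. arXiv:1311.2547.

\end{thebibliography}

\end{document}
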